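# When Does the Trichotomy Hold? Transductive Online Learning with Arbitrary Families of Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

In list transductive online learning, the learner sees all $T$ instances in advance and tries, in each round, to output a list containing the next label. For lists of bounded size, Hanneke and Shaeiri (2025) proved that the optimal number of mistakes in the realizable setting is $\Theta(1)$, $\Theta(\log T)$ or $\Theta(T)$. They asked what happens for lists of unbounded size, such as intervals.

We answer this question for every family of lists in which each label lies in some list and no list contains all labels. For deterministic learners, the possible rates depend only on a Helly number $h$ of the family. There are two rates if $h=1$, and the trichotomy holds if $2\le h<\infty$. If $h=\infty$, every nondecreasing subadditive integer function $f$ with $f(0)=0$ and $f(1)\le1$ is *exactly* the optimal mistake bound of some class. Thus unit intervals give a trichotomy, while pairs of intervals of total length one give every subadditive rate.

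For learners that randomize over finitely many lists in each round, either the optimal mistake bound always vanishes, or its possible polynomial exponents form exactly the set $[0,\theta]\cup\{1\}$. Here $\theta$ is an explicit invariant of the family, and it can take any value in $[0,1]$. For these learners we also characterize agnostic learnability.

## 1. Introduction

Predicting a set of labels is a basic tool in learning theory. It underlies the characterization of multiclass PAC learnability (Brukhim et al., 2022) and has its own PAC and online theories (Charikar & Pabbaraju, 2023; Moran et al., 2023). These theories limit the cardinality of a list. When labels are numbers or vectors, one limits its shape or volume instead. Conformal prediction, for example, uses intervals and unions of a few intervals of small total length (Gao et al., 2025).

Consider a port that knows which $T$ ships will call during a season. Before each call it books a crew, and the booking succeeds if the ship arrives while the crew is present. One contract provides a single window of an hour. A second provides two windows of half an hour each. A third provides two windows of any lengths that add up to an hour. Given a class of models for the arrival times, how can the number of failed bookings grow with $T$?

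Each contract defines a *list transductive online learning* problem. The instances are announced at the start, the labels are revealed one at a time, and before each label the learner selects a list from a fixed family. In the realizable setting, the labels agree with a member of a known concept class, and we count mistakes. In the agnostic setting, the labels are arbitrary, and we measure regret against the class.

The same three realizable rates, $1$, $\log T$ and $T$, have been found for binary labels (Hanneke et al., 2023b), arbitrary label spaces (Hanneke et al., 2024), and lists of bounded size (Hanneke & Shaeiri, 2025). The last paper closes by proposing lists of unbounded size. We address the following questions.

- Which families of lists have a trichotomy?
- When the trichotomy fails, which rates replace it, with and without randomization?

For the port, the first two contracts allow only the three familiar rates. The third allows $\sqrt T$, $T/\log T$, $\log\log T$, and every other nondecreasing subadditive rate.

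### 1.1. Related Work

**Online Learning.** Littlestone (1988) characterized binary mistake bounds, and Moran et al. (2023) treated lists of bounded size. Raman et al. (2024) studied set-valued feedback, which exchanges the roles of lists and labels. They introduced a scale-sensitive dimension for randomized learners and separated randomized from deterministic learnability. They also showed that a finite Helly number removes the separation. Shao et al. (2026) considered related questions under partial feedback. Helly numbers govern proper learning as well (Bousquet et al., 2020; Hanneke et al., 2021).

Our rounding step, Lemma 2.1(b), and our scale-sensitive dimension adapt ideas of Raman et al. Their model is not transductive, and its deterministic mistake bounds are bounded or linear. Our Helly number is defined through finite partitions, so it can be finite when the usual one is infinite.

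**Transductive Online Learning.** The model is due to Ben-David et al. (1997). Besides the three trichotomies above, Chase et al. (2025) determined how much advance knowledge of the instances can help in binary classification, and Hanneke and Wang (2026) studied universal multiclass rates. Each of these works fixes one kind of prediction. Our upper bounds build on the counting of shattered subsequences from Hanneke et al. (2024) and Hanneke and Shaeiri (2025). Our logarithmic lower bound adapts their tree-shortening argument to infinite branching.

### 1.2. Overview of the Main Results

#### 1.2.1. List Transductive Online Learning Framework

A *list family* on a nonempty label space $\mathcal Y$ is a collection $\mathcal L\subseteq2^{\mathcal Y}$ such that every label lies in some list and $\mathcal Y\notin\mathcal L$. A set of labels is *coverable* if some list contains it.

A tuple $(Y_1,\dots,Y_k)$ of disjoint sets of labels is *critical* if its union is uncoverable, while the union of any $k-1$ of its parts is coverable. The *Helly number* $h=h(\mathcal L)$ is the supremum of the lengths of critical tuples.

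For a concept class, $M(T)$ denotes the optimal realizable mistake bound of deterministic learners. Throughout, a randomized learner uses a finitely supported distribution over lists in each round. Its optimal expected mistake bound is $\overline M(T)$, and its optimal expected regret is $R(T)$. Functions $f_1,f_2$ have the same *rate* if $1+f_1=\Theta(1+f_2)$.

#### 1.2.2. Realizable Setting

The dimensions $D\le B$ below extend the Level-constrained Littlestone and Branching dimensions. They are defined in Section 2.3.

**Theorem 1.1 (Deterministic learners).** *Let $\mathcal L$ be a list family.*

1. *If $h=1$, then $M(T)=\min\{T,D\}$ for every class. The possible rates are exactly $1$ and $T$.*
2. *If $2\le h<\infty$, then the rate of $M$ is*
$$\begin{cases}1,&B<\infty,\\ \log T,&D<\infty\text{ and }B=\infty,\\ T,&D=\infty,\end{cases}$$
*and all three cases occur.*
3. *If $h=\infty$, then a function $f:\mathbb N_0\to\mathbb N_0$ equals $M$ for some class if and only if it is nondecreasing and subadditive, with $f(0)=0$ and $f(1)\le1$. The class can be chosen on a countable instance space and with $\overline M\le2$.*

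Here subadditive means $f(S+T)\le f(S)+f(T)$. Part 3 says that when $h=\infty$, the only constraints on a mistake bound are the trivial ones. In its proof, labels name sets of instances. A learner that knows the instances omits the name of their set, and subadditivity shows that no learner does better.

Appendix C establishes the following examples. Intervals and balls are closed.

| Lists | $h$ | Rates of $M$ |
|---|---|---|
| Finite subsets of $\mathbb R$, or bounded subsets | $1$ | $1,\ T$ |
| At most $L$ labels, out of more than $L$ | $L+1$ | $1,\ \log T,\ T$ |
| Unions of $L$ unit intervals | $L+1$ | $1,\ \log T,\ T$ |
| Translates of a convex body in $\mathbb R^n$ | $2\le h\le n+1$ | $1,\ \log T,\ T$ |
| Unions of two intervals of total length at most $1$ | $\infty$ | all subadditive |
| Unions of $L\ge2$ unit balls in $\mathbb R^n$, $n\ge2$ | $\infty$ | all subadditive |
| Unit balls in infinite-dimensional Hilbert space | $\infty$ | all subadditive |
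| Measurable subsets of $\mathbb R$ of measure at most $1$ | $\infty$ | all subadditive |

Randomized learners depend on finer invariants. A *mixed list* $\mu$ is a finitely supported distribution on $\mathcal L$. Define
$$\operatorname{err}(\mu,y)=\Pr_{A\sim\mu}[y\notin A],\qquad v(Z)=\inf_\mu\sup_{y\in Z}\operatorname{err}(\mu,y),$$
with $v(\emptyset)=0$. We call $v(Z)$ the *value* of $Z$. If $v(\mathcal Y)=0$, then $\overline M=R=0$ for every class. Otherwise, for $0<\gamma\le v(\mathcal Y)$, put
$$g=\inf\{v(Z):v(Z)>0\},\qquad\gamma^+=\inf\{v(Z):v(Z)\ge\gamma\},\qquad\theta=\liminf_{\gamma\to0}\frac{\log\gamma^+}{\log\gamma}.$$

**Theorem 1.2 (Randomized learners).** *Let $\mathcal L$ be a list family with $v(\mathcal Y)>0$.*

1. *The possible rates of $\overline M$ are exactly $1,T$ if $g=1$, and exactly $1,\log T,T$ if $0<g<1$. There are continuum many if $g=0$. If $h<\infty$, then $g=1/h$.*
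2. *The set of $\alpha$ for which some class has $1+\overline M(T)=T^{\alpha+o(1)}$ is exactly $[0,\theta]\cup\{1\}$.*
3. *Every nonnegative nondecreasing subadditive function has the rate of $\overline M$ for some class if and only if $\gamma^+=O(\gamma)$ as $\gamma\to0$.*

The last four families in the table satisfy $\gamma^+=O(\gamma)$. However, every $\theta\in[0,1]$ occurs for some family with $h=\infty$ (Proposition C.3). For instance, there is a family for which deterministic mistake bounds have every exponent in $[0,1]$, while no randomized mistake bound has an exponent strictly between $1/2$ and $1$.

The main difficulty is attaining every exponent up to $\theta$. We need classes whose error per round lies inside a large gap between the available values $v(Z)$. We obtain them by hiding the costly rounds according to a random code indexed by a tree.

The classification also extends beyond lists.

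**Corollary 1.3.** *Let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ satisfy $\inf_a\ell(a,y)=0$ for every $y$, and $\inf_a\sup_y\ell(a,y)>0$. As the class varies, the optimal cumulative loss of deterministic learners in the realizable transductive game has two, three, or continuum many rates.*

#### 1.2.3. Agnostic Setting

A scale-sensitive version $D_\gamma$ of $D$ characterizes agnostic learnability.

**Theorem 1.4.** *Let $\mathcal L$ be a list family with $v(\mathcal Y)>0$.*

1. *For every class, $R(T)=o(T)$ if and only if $D_\gamma<\infty$ for all $0<\gamma\le v(\mathcal Y)$.*
2. *If $g>0$, every class has regret $O(\sqrt{T\log T})$ or $\Theta(T)$.*
3. *If $g=0$, then for every $\psi(T)=o(T)$, some class has $R(T)=o(T)$ and $R(T)\ge\psi(T)$ for all large $T$.*
4. *If $\gamma^+=O(\gamma)$, every nonnegative nondecreasing subadditive function has the rate of $R$ for some class.*

For lists of bounded size, Theorems 1.1 and 1.4 recover both main theorems of Hanneke and Shaeiri (2025).

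### 1.3. Organization

Section 2 gives the definitions and two lemmas on Helly numbers. Sections 3 and 4 treat the realizable and agnostic settings, and Section 5 discusses open questions. Appendices A and B contain the general upper bounds. Appendix C contains the examples.

## 2. Notations, Definitions, and Preliminaries

### 2.1. Notations

Write $[n]=\{1,\dots,n\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $u_{<i}=(u_1,\dots,u_{i-1})$. A *class* is a nonempty set $\mathcal C\subseteq\mathcal Y^{\mathcal X}$, where $\mathcal X\ne\emptyset$. For $V\subseteq\mathcal C$, let $V_{x\to y}=\{c\in V:c(x)=y\}$. The *product* of classes on disjoint instance spaces consists of all functions whose restriction to each space belongs to the corresponding class.

### 2.2. List Transductive Online Learning Framework

The adversary announces $x_1,\dots,x_T\in\mathcal X$, with repetitions allowed. In round $t$, the learner chooses a mixed list $\mu_t$ as a function of these instances and of $y_{<t}$. It then sees $y_t$ and pays $\operatorname{err}(\mu_t,y_t)$. It is *deterministic* if every $\mu_t$ is a point mass. The labels are *realizable* if some $c\in\mathcal C$ has $c(x_t)=y_t$ for all $t$.

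The quantity $\overline M(T)$ is the infimum over learners of their worst total payment on realizable sequences. Restricting to deterministic learners gives $M(T)$. Both are nondecreasing, since instances can be appended to a sequence. Finally,
$$R(T)=\inf_{\text{learners}}\ \sup_{x_{1:T},\,y_{1:T}}\Big(\sum_{t=1}^T\operatorname{err}(\mu_t,y_t)-\min_{c\in\mathcal C}\big|\{t:c(x_t)\ne y_t\}\big|\Big).$$
In particular, $\overline M(T)\le R(T)\le T$.

### 2.3. Combinatorial Complexity Parameters

A *tree of depth $n$ on $(x_1,\dots,x_n)$ shattered by $V$* is a nonempty set of sequences in $\mathcal Y^n$, called paths, each realized on these instances by a member of $V$. Its *nodes at level $i\in[n]$* are the prefixes of length $i-1$ of its paths. The *children* of a node are the labels that follow it in some path. A node *branches* if its set of children is uncoverable.

- $D$ is the supremum of the depths of trees shattered by $\mathcal C$ in which every node branches.
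- $B$ is the supremum of those $k$ for which some tree shattered by $\mathcal C$ has at least $k$ branching nodes on every path.

For $0<\gamma\le v(\mathcal Y)$, let $\mathcal L_\gamma=\{Z:v(Z)<\gamma\}$. This list family contains $\mathcal L$ and is closed under subsets. We write $D_\gamma$ for the dimension $D$ computed with respect to $\mathcal L_\gamma$.

Merging two parts of a critical tuple leaves it critical. Hence critical tuples of every finite length $1\le k\le h$ exist.

**Lemma 2.1.** *Suppose $h<\infty$.*

*(a) If finitely many disjoint sets have an uncoverable union, then some subfamily of at most $h$ of them does too.*

*(b) For every mixed list $\mu$, the set $\{y:\operatorname{err}(\mu,y)<1/h\}$ is coverable. Consequently, $M\le h\overline M$.*

*Proof.* A minimal subfamily with uncoverable union is critical, which proves (a).

For (b), partition the set into finitely many cells according to membership in the lists in the support of $\mu$. Given at most $h$ cells, the probability that a random list misses one of them is less than $1$. So some list contains them all, and (a) shows that the whole set is coverable. A deterministic learner can cover this set in place of playing $\mu$. Each of its mistakes costs the randomized learner at least $1/h$. ∎

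The next lemma shows that a gap between values forces a structure resembling lists of $k-1$ out of $k$ labels.

**Lemma 2.2.** *Let $0<\gamma\le v(\mathcal Y)$ and $\gamma^-=\sup\{v(Z):v(Z)<\gamma\}$. If $\gamma^-<\gamma^+$, then $k=h(\mathcal L_\gamma)$ satisfies*
$$\frac1{\gamma^+}\le k\le\frac1{\gamma^+-\gamma^-}.$$
*Moreover, let $(Y_1,\dots,Y_k)$ be critical for $\mathcal L_\gamma$. For every mixed list $\mu$ there are labels $y_i\in Y_i$ with*
$$\sum_{i=1}^k\operatorname{err}(\mu,y_i)\ge1.\tag{1}$$

*Proof.* Consider a critical $j$-tuple for $\mathcal L_\gamma$. Its union has value at least $\gamma^+$. Each union of $j-1$ parts has value at most $\gamma^-$. Averaging nearly optimal mixed lists for these $j$ unions gives $\gamma^+\le1/j+\gamma^-$. This proves the upper bound on $k$.

By Lemma 2.1(b) applied to $\mathcal L_\gamma$, every set of value less than $1/k$ lies in $\mathcal L_\gamma$. Hence $\gamma^+\ge1/k$.

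For (1), split each $Y_i$ into cells according to membership in the lists in the support of $\mu$. By Lemma 2.1(a), some collection of at most $k$ cells has its union outside $\mathcal L_\gamma$. By criticality it includes a cell from each $Y_i$, and therefore exactly one. Choose $y_i$ in that cell. No list of $\mathcal L$ contains all these cells, so every list in the support misses some $y_i$. ∎

## 3. Realizable Setting

We first derive Theorem 1.1 from the lemmas below and in Appendix A.

*Proof of Theorem 1.1.* Lemmas 3.1 and A.1 give $\min\{T,D\}\le M(T)\le\min\{T,B\}$. A class with one concept has $M=0$, and $\mathcal Y^{\mathbb N}$ has $M(T)=T$. If $h=1$, then $B=D$ by Lemma 3.2, which proves part 1.

Let $2\le h<\infty$. The only remaining case is $D<\infty$ and $B=\infty$. Here Lemmas 3.2, 2.1 and A.3 give
$$\lfloor\log_hT\rfloor\le M(T)\le2hD\ln(1+T).$$

To see that this case occurs, take a critical pair $(Y_0,Y_1)$. Consider all $c:\mathbb N\to Y_0\cup Y_1$ for which $c^{-1}(Y_0)$ is an initial segment. Every branching node has children in both parts. No two instances admit all four patterns of parts, so $D\le1$. Now present $[2^k-1]$ in the breadth-first order of a balanced search tree. At each of the $k$ successive medians of a binary search, all of $Y_0\cup Y_1$ is available, and the adversary forces a mistake. Thus $M$ is unbounded and $B=\infty$.

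Part 3 is Lemma 3.3. ∎

### 3.1. Lower Bounds $T$ and $\log T$

**Lemma 3.1.** *We have $M(T)\ge\min\{T,D\}$. For $0<\gamma\le v(\mathcal Y)$, we have $\overline M(T)\ge\gamma^+\min\{T,D_\gamma\}$.*

*Proof.* Take a shattered tree of the stated depth in which all nodes branch, and present its instances. In the first case, always move to a child outside the learner's list. In the second, each set of children has value at least $\gamma^+$. For any $\varepsilon>0$, the adversary can therefore move to a child with error at least $\gamma^+-\varepsilon$. ∎

**Lemma 3.2.** *Suppose $h<\infty$ and $B\ge k$. Put $s_k=\sum_{i=0}^{k-1}h^i$. Then $M(s_k)\ge k$. If $h=1$, then also $D\ge k$.*

*Proof.* Consider a tree with at least $k$ branching nodes on each path. We claim that it has a subtree and a set $I$ of at most $s_k$ levels such that every path of the subtree contains $k$ nodes at levels in $I$ that branch in the subtree.

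We use induction on the depth. The case $k=0$ is trivial. If the root does not branch, keep one child and apply the induction hypothesis below it.

If the root branches, apply the hypothesis with $k-1$ below each child $y$, obtaining a subtree and a set $I_y$. There are only finitely many sets of levels, so grouping the children by $I_y$ gives a finite partition. By Lemma 2.1(a), we can keep at most $h$ groups so that the root still branches. Let $I$ consist of the root level and the sets $I_y$ of these groups. Then $|I|\le1+hs_{k-1}=s_k$, proving the claim.

The adversary presents only the instances at levels in $I$ and walks down the subtree. At other levels it silently takes any child. At levels in $I$ it takes a child outside the learner's list whenever one exists. This forces $k$ mistakes.

If $h=1$, then $|I|=k$, and all nodes at these levels branch. Keep one child at every other node and delete the levels outside $I$. The resulting tree witnesses $D\ge k$. ∎

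### 3.2. Infinite Helly Number

**Lemma 3.3.** *Part 3 of Theorem 1.1 holds.*

*Proof.* Every $M$ is integer-valued and nondecreasing, with $M(0)=0$ and $M(1)\le1$. Restarting the learner after $S$ rounds shows that $M(S+T)\le M(S)+M(T)$.

Conversely, let $f$ have these properties.

*The class.* Let $\mathcal X$ be the disjoint union of blocks $X_n$ with $|X_n|=n$, for $n\ge1$. For each $n$, choose a critical tuple of length $2^n$ and index its parts as $(Y^n_A)_{A\subseteq X_n}$. Call a function $c:X_n\to\bigcup_AY^n_A$ *admissible* if
$$\big|\{x\in A:c(x)\in Y^n_A\}\big|\le f(|A|)\qquad\text{for every }A\subseteq X_n.\tag{2}$$
Call it *idle* if all its values lie in $Y^n_\emptyset$. Idle functions are admissible. Let $\mathcal C$ consist of the functions that are admissible on every block and idle on all but at most one.

*Upper bound.* Let $A_n$ be the set of announced instances in $X_n$. At the first occurrence of $x\in X_n$, predict a list covering every part of the $n$th tuple other than $Y^n_{A_n}$. At later occurrences, cover the known label.

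A mistake at $x$ requires $c(x)\in Y^n_{A_n}$. Since $x\in A_n$, the set $A_n$ is nonempty, so idle blocks cause no mistakes. By (2), the remaining block causes at most $f(|A_n|)\le f(T)$.

*Lower bound.* Put $n=T$ and present $X_n$ in any order. A round with instance $x$ is *charged to $A$* if $x\in A$ and its label lies in $Y^n_A$. Each round is charged to at most one set. Call $A$ *full* once $f(|A|)$ rounds have been charged to it.

In the round with instance $x$, the learner's list misses some label $y$ in some part $Y^n_A$. If $x\in A$ and $A$ is full, the adversary answers with a label in $Y^n_\emptyset$, which causes no charge. Otherwise it answers $y$, which is a mistake. The resulting labeling satisfies (2), so it is realizable.

Let $\mathcal F$ be the collection of sets that are full at the end, and let $E=X_n\setminus\bigcup\mathcal F$. Every charged round is a mistake. Every instance in $E$ also gives a mistake, and its round is not charged to a member of $\mathcal F$. The number of mistakes is therefore at least
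$$|E|+\sum_{A\in\mathcal F}f(|A|)\ \ge\ f\Big(|E|+\sum_{A\in\mathcal F}|A|\Big)\ \ge\ f(n).$$
The first inequality uses subadditivity and $f(1)\le1$. The second uses monotonicity. Hence $M=f$.

*Randomized learners.* At the first occurrence of an instance of $X_n$, choose a part uniformly at random and cover all the others. At later occurrences, cover the known label. This gives $\overline M\le\sum_nn2^{-n}=2$. ∎

Taking $f(T)=T$ and using Lemma 2.1, we see that deterministic and randomized learners achieve sublinear mistakes on the same classes if and only if $h<\infty$.

### 3.3. Randomized Learners and General Losses

A randomized learner is a deterministic learner for the loss $\operatorname{err}$. We may therefore begin with any loss $\ell$ as in Corollary 1.3. Put $v(Z)=\inf_a\sup_{y\in Z}\ell(a,y)$, define $g$ as before, and write $M_\ell$ for the optimal realizable cumulative loss.

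Given nonempty sets $Z_i\subseteq\mathcal Y$, the class $\prod_iZ_i$ consists of all $c$ with $c(i)\in Z_i$ for every $i$. It satisfies
$$M_\ell(T)=\sup_{|I|\le T}\ \sum_{i\in I}v(Z_i).\tag{3}$$
Indeed, the first occurrence of $i$ is a one-round game of value $v(Z_i)$, whatever the other labels are. Later occurrences have value zero.

**Lemma 3.4.** *If $g>0$, let $M_0$ be the deterministic mistake bound for the list family $\{Z:v(Z)=0\}$. Then $gM_0\le M_\ell\le M_0$ for every class. If $g=0$, then $M_\ell$ has continuum many rates.*

*Proof.* A list of value zero can be replaced by an action with arbitrarily small loss on it. Hence $M_\ell\le M_0$. Conversely, fix $0<g'<g$ and replace an action $a$ by $\{y:\ell(a,y)\le g'\}$. This set has value less than $g$, and hence zero. Each mistake costs the original learner more than $g'$. Letting $g'\to g$ gives $gM_0\le M_\ell$.

Suppose $g=0$. Recursively choose positive values $v_1>v_2>\cdots$ and integers $n_j$ such that
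$$v_jn_j\ge j\Big(1+\sum_{i<j}v_in_i\Big),\qquad v_{j+1}n_j\le1.$$
For an infinite $J\subseteq\mathbb N$, form a product with $n_j$ factors of value $v_j$ for each $j\in J$. By (3), $M_\ell(n_j)$ is at least $v_jn_j$ if $j\in J$, and at most $v_jn_j/j$ otherwise. Sets $J$ with infinite symmetric difference thus give different rates, and there are continuum many such sets. ∎

Corollary 1.3 follows from Lemma 3.4 and Theorem 1.1. We now return to mixed lists.

*Proof of Theorem 1.2, part 1.* The case $g=0$ is Lemma 3.4. If $g>0$, then $\mathcal L_g$ is the family of sets of value zero. Lemma 2.2 with $\gamma=g$ gives $h(\mathcal L_g)=1/g$. Now apply Lemma 3.4 and Theorem 1.1.

If $h<\infty$, Lemma 2.1(b) shows that every uncoverable set has value at least $1/h$. So $g>0$, the family $\mathcal L_g$ consists of the coverable sets, and $1/g=h$. ∎

*Proof of Theorem 1.2, part 3.* Let $f$ be nonnegative, nondecreasing and subadditive. The function $F(T)=\inf_{n\ge1}f(n)(1+T/n)$ is concave and nondecreasing, and $f(T)\le F(T)\le2f(T)$ for $T\ge1$. Its increments $\delta_t=F(t)-F(t-1)$ are nonincreasing.

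Suppose $\gamma^+=O(\gamma)$. For a suitable constant $\kappa$ and small $\varepsilon>0$, we can choose nonempty sets $Z_t$ with
$$\varepsilon\delta_t\le v(Z_t)\le\kappa\varepsilon\delta_t<1/3,\tag{4}$$
using a singleton when $\delta_t=0$. By (3), their product has the rate of $f$.

Conversely, suppose $a_j\to0$ and $a_j^+/a_j\to\infty$. Passing to a subsequence, assume that $s_j=(a_ja_j^+)^{1/2}$ decreases. We define a concave $f$ with $f(0)=0$ and slope $s_j$ on $[n_{j-1},n_j]$, where $n_0=0$. Given $n_{j-1}$, choose integers $T_j>n_{j-1}$ and then $n_j\ge T_j$ so that
$$s_jT_j\ge1+f(n_{j-1}),\qquad s_jn_j\ge jT_j\ln(1+n_j).$$
This $f$ is nondecreasing and subadditive. It satisfies $1+f(T_j)\le2s_jT_j$ and $f(n_j)\ge s_jn_j$.

If $\overline M$ had the rate of $f$, then $\overline M(T_j)<a_j^+T_j$ for large $j$. Lemma 3.1 would give $D_{a_j}<T_j$. Lemma A.3 would then give
$$\overline M(n_j)\le a_jn_j+2T_j\ln(1+n_j)=o(s_jn_j),$$
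a contradiction. ∎

### 3.4. The Randomized Exponents

It remains to prove part 2 of Theorem 1.2. Every exponent lies in $[0,1]$. A single concept attains $0$, and $\mathcal Y^{\mathbb N}$ attains $1$. Lemmas 3.5 and 3.7 settle the exponents in between.

**Lemma 3.5.** *If some class has $\overline M(T)=T^{\alpha+o(1)}$ with $0<\alpha<1$, then $\alpha\le\theta$.*

*Proof.* Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$, and choose $\kappa$ with $\overline M(T)\le\kappa T^{\alpha+\varepsilon}$ for all $T$. By Lemma 3.1, $D_\gamma$ is finite and $\gamma^+D_\gamma\le\kappa D_\gamma^{\alpha+\varepsilon}$. Hence
$$D_\gamma\le(\kappa/\gamma^+)^{1/(1-\alpha-\varepsilon)}.$$

Now take $T=\lfloor\gamma^{-1/(1-\alpha+\varepsilon)}\rfloor$, so that $\gamma T\le T^{\alpha-\varepsilon}$. Lemma A.3 gives $D_\gamma\ge T^{\alpha-o(1)}$ as $\gamma\to0$. Comparing the logarithms of the two bounds yields
$$\theta\ge\alpha\,\frac{1-\alpha-\varepsilon}{1-\alpha+\varepsilon}.$$
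Let $\varepsilon\to0$. ∎

The next construction fills a gap between values. It labels the nodes of a tree at random, in the spirit of tree codes (Schulman, 1996), and uses a list-recovery property of this labeling.

**Lemma 3.6.** *Suppose $0<a\le v(\mathcal Y)$, $a^+\ge2a$, and $k=h(\mathcal L_a)\ge4$. For all positive integers $m,K$, there is a class on $n=mkK$ instances such that $\overline M(n)\ge m/2$ and, for all $T$,*
$$\overline M(T)=O\Big(\Big(a+\frac1{kK}\Big)\min\{T,n\}+\frac{\min\{T,k+m\}}k\ln n\Big).\tag{5}$$
*The implied constant is absolute.*

*Proof.* By Lemma 2.2, $k$ is finite. Fix a critical tuple $(Y_1,\dots,Y_k)$ for $\mathcal L_a$. For each $j$, choose a mixed list $\nu_j$ with error less than $a$ on every label in $\bigcup_{i\ne j}Y_i$. Let $\nu_*$ be the average of $\nu_2,\dots,\nu_{k-1}$. Its error is at most $a$ on $Y_1\cup Y_k$, and at most $a+2/k$ on the other parts.

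*Step 1: the class.* The instances are triples $(i,r,s)\in[m]\times[k]\times[K]$, whose coordinates we call the block, row and column. A *route* is a sequence $u\in[k]^m$. Its *vertices* are the prefixes $u_{<i}$ for $i\in[m]$.

For every vertex $z$ and row $r$ we fix a column $w(z,r)$, to be chosen in Step 3. The vertex $u_{<i}$ *activates* the $k$ instances
$$(i,r,w(u_{<i},r)),\qquad r\in[k].$$
The one in row $u_i$ is *special* for $u$. A concept with route $u$ may take

- any label in $Y_k$ at a special instance;
- any label in $Y_1\cup\dots\cup Y_{k-1}$ at another instance activated by a vertex of $u$;
- any label in $Y_1$ elsewhere.

The class consists of all such concepts, over all routes.

*Step 2: the lower bound.* Present all instances in lexicographic order. On entering block $i$, the adversary has fixed $u_{<i}$, and hence the active instances of that block. It answers in $Y_1$ at inactive instances, and at all instances of the block that come after it fixes $u_i$.

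At the active instance of a row $r<k$, with $u_i$ not yet fixed, apply (1) to the learner's mixed list. If the resulting label in $Y_k$ has error at least $1/2$, answer with it and set $u_i=r$. Otherwise, answer with a label in $Y_1\cup\dots\cup Y_{k-1}$ that has error at least $1/(2(k-1))$. If the active instance of row $k$ is reached with $u_i$ unfixed, set $u_i=k$ and answer in $Y_k$.

The labels are realizable, and each block costs at least $1/2$. Thus $\overline M(n)\ge m/2$ for every choice of $w$.

*Step 3: choosing the columns.* For a set $S$ of instances, the *$S$-weight* of a vertex is the number of instances in $S$ that it activates. Put
$$\rho_S=2|S|/K+m\log_2k+2.$$
We claim that $w$ can be chosen so that, for every $S$ and every $n$ routes, the distinct vertices of these routes have total $S$-weight less than $n\rho_S$.

Choose all columns independently and uniformly. For fixed $S$ and fixed routes, the total weight $W$ is a sum of independent Bernoulli variables. There are at most $n$ vertices for each block, so $\mathbb EW\le n|S|/K$. Hence $\mathbb E2^W\le e^{\mathbb EW}\le2^{2n|S|/K}$, and Markov's inequality gives
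$$\Pr[W\ge n\rho_S]\le k^{-mn}4^{-n}.$$
There are $2^n$ sets and $k^{mn}$ sequences of $n$ routes. A union bound proves the claim.

*Step 4: few relevant routes.* Let $S$ be the set of announced instances, so that $|S|\le\min\{T,n\}$. Start with all vertices unmarked and $P=\emptyset$. While some route has unmarked vertices of total $S$-weight at least $\rho_S$, add it to $P$ and mark all its vertices.

By Step 3, this stops with $|P|<n$. Afterwards, the unmarked vertices of every route have total $S$-weight less than $\rho_S$.

*Step 5: the learner.* Repeated instances cost nothing, so we consider only first occurrences. Define the following experts, each a fixed assignment of mixed lists to instances. The default expert always uses $\nu_*$. For $p\in P$ and $i\in[m]$, expert $(p,i)$ uses

- in blocks before $i$, $\nu_1$ at the special instances of $p$ and $\nu_k$ elsewhere;
- in block $i$, $\nu_k$;
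- in blocks after $i$, $\nu_*$.

There are at most $n^2$ experts. Let $u$ be a route of the target concept. If $P=\emptyset$, the default expert pays at most $a|S|+2\rho_S/k$.

Otherwise, let $u_{<i}$ be the last marked vertex of $u$, and choose $p\in P$ with $p_{<i}=u_{<i}$. The two routes have the same special instances before block $i$. So expert $(p,i)$ pays at most $a$ per instance, with two exceptions. It pays at most $1$ at the special instance of $u$ in block $i$. It also pays at most $2/k$ extra at each active instance in later blocks, and fewer than $\rho_S$ of these lie in $S$.

In both cases, some expert pays at most $L^*=a|S|+1+2\rho_S/k$, whatever the order of the instances.

Average the experts with weights $2^{-\text{past loss}}$ (Freund & Schapire, 1997). Since $2^{-z}\le1-z/2$ on $[0,1]$, the learner's total loss $\Lambda$ satisfies $2^{-L^*}\le n^2e^{-\Lambda/2}$. Therefore
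$$\Lambda\le2L^*+4\ln n=O\Big(a|S|+\frac{|S|}{kK}+\frac{k+m}k\ln n\Big).$$
This proves (5) for $T\ge k+m$. For smaller $T$, use the default expert alone, which pays at most $(a+2/k)|S|$. ∎

**Lemma 3.7.** *If $0<\alpha<1$ and $\alpha\le\theta$, then some class has $\overline M(T)=T^{\alpha+o(1)}$.*

*Proof.* For each sufficiently large power of two $N$, put $a=N^{\alpha-1}$. We construct a class $\mathcal C_N$ with
$$\overline M_N(4N)\ge N^\alpha/2,\qquad\overline M_N(T)=O\big(N^{\alpha-1}\min\{T,N\}+e_N(T)\big).\tag{6}$$

If $a^+<2a$, choose $Z$ with $a\le v(Z)<2a$ and take $\mathcal C_N=Z^{[N]}$. By (3), this satisfies (6) with $e_N=0$.

Otherwise, Lemma 2.2 gives $1/a^+\le k\le1/a$ for $k=h(\mathcal L_a)$. Since $\theta\ge\alpha$, we have $a^+\le a^{\alpha-o(1)}$, and so
$$k\ge N^{\alpha(1-\alpha)-o(1)}.\tag{7}$$
In particular, $k\ge4$ for large $N$. Apply Lemma 3.6 with $m=\lceil N^\alpha\rceil$ and $K=\lceil1/(ak)\rceil$. Then $1/a\le kK\le2/a$ and $n\le4N$. So (6) holds with
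$$e_N(T)=\frac{\min\{T,k+m\}}k\ln(4N).$$

Fix any $\beta\in(\alpha,1)$. Since $\min\{T,k+m\}\le T^\beta(k^{1-\beta}+m^{1-\beta})$, inequality (7) gives
$$e_N(T)\le T^\beta\Big(N^{-\alpha\beta(1-\alpha)+o(1)}+N^{-\alpha(\beta-\alpha)+o(1)}\Big),$$
where the $o(1)$ terms do not depend on $T$. Summing over powers of two gives $\sum_Ne_N(T)=O(T^\beta)$. Splitting the sum at $N=T$ also gives $\sum_NN^{\alpha-1}\min\{T,N\}=O(T^\alpha)$.

Let $\mathcal C$ be the product of the classes $\mathcal C_N$. Running a separate learner on each factor gives $\overline M(T)\le\sum_N\overline M_N(T)=O(T^\beta)$ for every $\beta>\alpha$. The factor with $T/8<N\le T/4$ gives $\overline M(T)=\Omega(T^\alpha)$. ∎

## 4. Agnostic Setting

*Proof of Theorem 1.4.* Lemmas 3.1 and B.1 give
$$\gamma^+\min\{T,D_\gamma\}\le R(T)\le\gamma T+1+3\sqrt{D_\gamma T\ln(1+T)}.$$
Part 1 follows. If $g>0$, then $D_\gamma=D_g$ for all $\gamma\le g$. Letting $\gamma\to0$ proves part 2.

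For part 3, the sequence $\sup_{s\ge t}\psi(s)/s$ tends to zero. Since $g=0$, there are sets $Z_t$ whose values are positive, less than $1/3$, nonincreasing, and tend to zero. By repeating each set long enough, we can arrange that $v(Z_t)\ge\psi(t)/t$ for all large $t$. By Lemma B.2 and (3), their product has $R(T)=\sum_{t\le T}v(Z_t)$. This is $o(T)$, and it is at least $Tv(Z_T)\ge\psi(T)$ for large $T$.

For part 4, apply Lemma B.2 to the product chosen in (4). ∎

## 5. Conclusion, Discussion, and Future Directions

The deterministic trichotomy holds exactly for list families with $2\le h<\infty$. When $h=\infty$, every mistake bound consistent with the trivial constraints occurs. Randomization can restore a gap below the linear rate, and $\theta$ determines which polynomial exponents it excludes.

Three questions remain. First, when $g=0$ and $\gamma^+/\gamma$ is unbounded, we determine the randomized exponents but not all rates up to constant factors. Second, we do not determine the agnostic exponents for these families. Third, the classes in Lemma 3.3 are built for the purpose. It would be useful to know which conditions on a concept class restore the trichotomy for pairs of intervals or for sets of bounded volume.

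## A. Realizable Upper Bounds Proofs

Fix the announced instances $x_1,\dots,x_T$.

### A.1. Upper Bound $B$

The following is the Standard Optimal Algorithm argument of Littlestone (1988), in the form used by Hanneke and Shaeiri (2025).

**Lemma A.1.** *For every list family and class, $M(T)\le B$.*

*Proof.* For nonempty $V$, let $b_t(V)$ be the largest $k$ such that $V$ shatters a tree on $(x_t,\dots,x_T)$ with at least $k$ branching nodes on every path. Put $b_{T+1}(V)=0$.

For nonempty $V_{x_t\to y}$, adding a root with the single child $y$ shows that $b_{t+1}(V_{x_t\to y})\le b_t(V)$. The labels attaining equality form a coverable set. Otherwise, joining their trees under a branching root would contradict the definition of $b_t(V)$.

The learner covers this set, where $V$ is the set of concepts consistent with the past. The potential starts at most $B$, never increases, and drops at every mistake. ∎

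### A.2. Logarithmic Upper Bound

Say that $V$ *shatters* $S\subseteq[T]$ if it shatters a tree on $(x_s)_{s\in S}$ in which every node branches. The empty set is shattered exactly when $V\ne\emptyset$. For $\lambda>0$, let
$$N_t(V)=\sum_{\substack{S\subseteq\{t,\dots,T\}\\V\text{ shatters }S}}\lambda^{|S|}.$$
Then $N_1(\mathcal C)\le(1+\lambda T)^D$, and $N_{T+1}(V)$ is the indicator that $V\neq\emptyset$.

**Lemma A.2.** *For every nonempty $V$ and $t\in[T]$, there is a mixed list $\mu_{t,V}$ such that, for all $y$,*
$$\operatorname{err}(\mu_{t,V},y)\le\Big(1+\frac1\lambda\Big)\Big(1-\frac{N_{t+1}(V_{x_t\to y})}{N_t(V)}\Big).$$

*Proof.* For each $S\subseteq\{t+1,\dots,T\}$ shattered by $V$, let
$$Z_S=\{y:V_{x_t\to y}\text{ shatters }S\}.$$
Call $S$ *safe* if $Z_S$ is coverable. The shattered sets with least element $t$ are exactly the sets $\{t\}\cup S$ with $S$ unsafe.

Give $S$ the weight $\lambda^{|S|}$. Let $p$ and $q$ be the total weights of the safe and unsafe sets, and let $p_y$ be the weight of the safe sets with $y\in Z_S$. Then
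$$N_t(V)=p+(1+\lambda)q,\qquad N_{t+1}(V_{x_t\to y})\le p_y+q.$$

For each safe $S$, put mass $\lambda^{|S|}/N_t(V)$ on a list covering $Z_S$. Put the remaining mass on any list. Then
$$N_t(V)\operatorname{err}(\mu_{t,V},y)\le p-p_y+(1+\lambda)q\le\Big(1+\frac1\lambda\Big)(p-p_y+\lambda q).$$
The last factor is at most $N_t(V)-N_{t+1}(V_{x_t\to y})$. ∎

**Lemma A.3.** *For every list family and class, $\overline M(T)\le2D\ln(1+T)$. For $0<\gamma\le v(\mathcal Y)$, also*
$$\overline M(T)\le\gamma T+2D_\gamma\ln(1+T).$$

*Proof.* Take $\lambda=1$ and play $\mu_{t,V_t}$, where $V_t$ is the set of concepts consistent with the past. Since $1-z\le\ln(1/z)$, round $t$ costs at most $2\ln\big(N_t(V_t)/N_{t+1}(V_{t+1})\big)$. These bounds sum to $2\ln N_1(\mathcal C)$.

For the second claim, apply the first to $\mathcal L_\gamma$. Replace each member of $\mathcal L_\gamma$ by a mixed list over $\mathcal L$ with error less than $\gamma$ on it. This adds at most $\gamma$ per round. ∎

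## B. Agnostic Proofs

### B.1. Upper Bound

We use learners that update on only some rounds, following Hanneke et al. (2023a). Weighted priors on the update sets also appear in Ashkezari and Ben-David (2026).

**Lemma B.1.** *For $0<\gamma\le v(\mathcal Y)$, we have $R(T)\le\gamma T+1+3\sqrt{D_\gamma T\ln(1+T)}$.*

*Proof.* By the replacement in Lemma A.3, it suffices to prove $R(T)\le1+3\sqrt{DT\ln(1+T)}$ for every list family.

Take $\lambda=T$ and $0<\eta\le1/2$. Select each round independently with probability $\eta$. Let $V_t$ be the set of concepts consistent with the selected rounds before $t$, and let $W_t=\mathbb EN_t(V_t)>0$. The learner plays
$$\mu_t=\mathbb E\big[N_t(V_t)\,\mu_{t,V_t}\big]/W_t,$$
where empty $V_t$ contribute zero. This is a finite average determined by the past labels.

Write $z_t=\operatorname{err}(\mu_t,y_t)$. Lemma A.2 and $N_{t+1}\le N_t$ give
$$W_{t+1}\le W_t\Big(1-\frac{\eta z_t}{1+1/T}\Big).$$
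Suppose the best concept errs in $L^*$ rounds. It survives whenever none of them is selected, so $W_{T+1}\ge(1-\eta)^{L^*}$. Also $\ln W_1\le G:=2D\ln(1+T)$. Using $\sum_tz_t\le T$ and $-\ln(1-\eta)\le\eta+\eta^2$, we obtain
$$\sum_tz_t-1\le\frac{\sum_tz_t}{1+1/T}\le L^*+\eta T+\frac G\eta.$$

If $0<G\le T/4$, take $\eta=\sqrt{G/T}$, which gives regret at most $1+2\sqrt{GT}$. This bound is trivial for $G>T/4$. For $G=0$ it follows by letting $\eta\to0$. ∎

### B.2. Regret of Products

**Lemma B.2.** *If $\mathcal C=\prod_iZ_i$ and every $v(Z_i)<1/3$, then $R=\overline M$.*

*Proof.* Regret splits into a sum over instances. By (3), it suffices to achieve regret at most $\delta$ on a single instance with label set $Z$, for any $\delta$ with $v(Z)<\delta\le1/3$. We ignore rounds with labels outside $Z$, since every concept errs in them.

Choose $\mu$ with error at most $\delta$ on $Z$, and play it until a label of $Z$ appears. Afterwards, let the *leader* be the label that first reached the current largest count. Play $\mu$ conditioned on containing the leader. This covers the leader surely, and any other label of $Z$ with probability at least $1-\delta/(1-\delta)\ge1/2$.

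The best concept is correct as many times as the final largest count. This count increases in three kinds of rounds.

- In the first round, the learner succeeds with probability at least $1-\delta$.
- When the leader appears, the learner succeeds surely.
- When another label tied with the leader appears, pair this round with the previous appearance of that label. That appearance did not increase the largest count. The two rounds together contribute at least one expected success.

The pairs are disjoint. So the expected number of successes is at least the final largest count minus $\delta$. ∎

## C. Examples

**Proposition C.1.** *The first four rows of the table have the stated Helly numbers.*

*Proof.* If coverable sets are closed under finite unions, there is no critical pair, so $h=1$. This applies to finite sets and to bounded sets.

For lists of at most $L$ labels, any $L+1$ distinct singletons form a critical tuple. Every uncoverable set contains an uncoverable set of $L+1$ points, so no critical tuple is longer.

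For unions of $L$ unit intervals, the same argument applies to $L+1$ points at pairwise distances greater than $1$. We must check that every uncoverable $Z$ contains such points. This is clear if $Z$ is unbounded. Otherwise, cover $Z$ greedily by intervals $[p_i,p_i+1]$, where $p_i$ is the infimum of the part not yet covered. Some point $q_{L+1}$ remains after $L$ steps. For $i=L,\dots,1$, we have $q_{i+1}>p_i+1$. So we can choose $q_i$, uncovered before step $i$, with $q_{i+1}-q_i>1$.

Finally, let $K\subset\mathbb R^n$ be a convex body. The translation vectors $t$ with $Y_i\subseteq K+t$ form the convex set $\bigcap_{y\in Y_i}(y-K)$. Helly's theorem (1923) states that a finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection. Hence $h\le n+1$. Two distant points show that $h\ge2$. ∎

**Proposition C.2.** *The last four families in the table have $h=\infty$, $v(\mathcal Y)>0$, and $\gamma^+=O(\gamma)$.*

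*Proof.* The union of a critical tuple of $k$ singletons has value exactly $1/k$. Indeed, every list misses one of the points, and we can omit one uniformly at random. It suffices to find critical $k$-tuples of value $1/k$ for all $k$ in an infinite arithmetic progression.

*Two intervals.* Take $k\ge4$ equally spaced points with spacing $\delta$, where $(k-3)\delta<1<(k-2)\delta$. Covering them by two intervals requires total length $(k-2)\delta$. After any one point is removed, length $(k-3)\delta$ suffices.

*Unions of balls.* Let $k=2j+1\ge5$. Take a regular $k$-gon on a circle of radius $1/\sin((j-1)\pi/k)>1$. The chord spanning $j$ consecutive vertices has length $2$, and the unit ball centered at its midpoint covers them. Any unit ball meets the circle, if at all, in a minor arc with chord at most $2$. So it covers at most $j$ vertices.

Thus two balls cover any $k-1$ vertices but not all $k$, and three balls cover all $k$. Adding $L-2$ points far from the circle and from each other gives a critical tuple of $k+L-2$ singletons.

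*Hilbert space.* For orthonormal $e_i$, the points $se_1,\dots,se_k$ have smallest enclosing radius $s\sqrt{1-1/k}$. For $k\ge3$, choose $s$ with $s\sqrt{1-1/(k-1)}=1$.

*Bounded measure.* Split an interval of length $k/(k-1)$ into $k\ge2$ equal parts. This tuple is critical. Every list misses at least a $1/k$ fraction of the interval, so its value is exactly $1/k$. ∎

**Proposition C.3.** *Every $\theta\in[0,1]$ is attained by a list family on a countable label space with $h=\infty$ and $v(\mathcal Y)>0$.*

*Proof.* Choose integers $2\le k_1<k_2<\cdots$ with $\log k_j/\log k_{j+1}\to\theta$. Let $\mathcal Y$ be the disjoint union of sets $U_j$ of size $k_j$. The lists are the sets that contain no $U_j$ entirely. The singletons of each $U_j$ form a critical tuple, so $h=\infty$.

Let $Z$ be uncoverable, and let $j$ be least with $U_j\subseteq Z$. Then $v(Z)\ge v(U_j)=1/k_j$. For each $i\in[k_j]$, form a list by deleting from $Z$ the $i$th point of every $U_l\subseteq Z$. The uniform mixture of these lists shows that $v(Z)=1/k_j$.

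The positive values are therefore exactly the numbers $1/k_j$. So $\gamma^+=1/k_j$ for $1/k_{j+1}<\gamma\le1/k_j$, and
$$\liminf_{\gamma\to0}\frac{\log\gamma^+}{\log\gamma}=\lim_{j\to\infty}\frac{\log k_j}{\log k_{j+1}}=\theta.\qquad∎$$
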